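# Limits of Constant Averaging as Selection Pressure in Symbolic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet-Sinkhorn Constant Averaging (DSCA) fits a symbolic expression on $K$ reweightings of $S$ covariate strata and scores it at the mean of the fitted constants. The resulting excess loss is meant to penalize misspecified expressions. We study how small and how large it can be, for population squared loss and exactly balanced, unrounded allocations.

For smooth expressions with a nondegenerate optimum, we compute the part of the excess that survives every smooth change of constants as the Dirichlet concentration $\alpha$ grows. Generically, this part is positive exactly when the expression has at most $S-2$ constants. From $S-1$ constants on, a single population-dependent rewriting removes the excess for all nearly uniform allocations. If the original expression is linear in its constants, the rewriting is rational and works almost surely for every $\alpha$ and $K$.

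For expressions linear in their constants, we also determine the largest factor by which averaging can inflate the approximation error. The answer holds for every positive allocation, within a factor $O(\log^2K)$. For Dirichlet-Sinkhorn allocations it yields a scaling law, tight up to logarithms, which reduces to $1+S/K$ at the default $\alpha=1$.

## I. Introduction

Memetic symbolic regression calibrates the constants of each candidate expression before comparing it with its competitors [2]. Billa, Guidetti, and Mandreoli [1] turned this step into a selection mechanism. Their method, DSCA, divides the data into subsets with different covariate distributions, fits the candidate on each, and evaluates it at the averaged constants.

Their analysis concerns the excess $\Delta$ of this evaluation over centralized calibration. It shows that $\Delta=0$ for correctly specified, identifiable candidates, and that $\Delta=O((K\alpha+1)^{-2})$ as $\alpha\to\infty$ with $K$ fixed. It also argues that misspecification generically makes $\Delta$ positive, and that the number of constants is not what governs the effect.

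Two questions determine how far these conclusions can be strengthened. First, an arithmetic mean depends on the coordinates in which it is taken, and one family of functions can be written in many ways. How much of the penalty belongs to the family itself? Second, the partition is drawn before the search begins, so a guarantee must cover all candidates at once. How large can the penalty be on a given partition?

### A. Our Contributions

All results concern the population model of [1] under squared loss.

- **An exact lower bound over all smooth parameterizations.** For regular candidates, we compute the smallest attainable mean coefficient of $\alpha^{-2}$ (Theorem 1). Generically it is positive up to $S-2$ constants. From $S-1$ constants on, the penalty can generically be removed altogether near the uniform allocation, and almost surely at every $\alpha$ for linear candidates (Theorem 2). With the ten strata used in [1], the threshold is nine constants.
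- **The maximal pressure of an arbitrary allocation.** For linear candidates with $p$ constants, an explicit function of the allocation gives the worst case within $O(\log^2K)$ (Theorem 3). No randomness, conditioning, or near-homogeneity is assumed.
- **A scaling law for DSCA.** For each fixed $\alpha$, we evaluate this worst case up to logarithms, uniformly in $K$, $S$, and $p$ as $KS\to\infty$ (Theorem 4).

Section II discusses earlier work, Section III sets up the model, Section IV states the results, and Section V concludes. The appendices contain the proofs.

## II. Related Work

### A. Parameter Averaging and Parameterization

Averaged local estimators can match centralized rates when the subsets share one distribution [3], [4]. Liu and Ihler [5] noted that linear averaging depends on the parameterization. They related the unavoidable loss of one-shot aggregation to statistical curvature. That loss is a sampling effect, whereas the excess studied here persists with infinite data.

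The idea of separating a second-order quantity into a removable and an intrinsic part comes from Bates and Watts [6]. In multiobjective optimization, scalarization weights are known to parameterize the Pareto set under a rank condition [7]. Our cancellation turns these weights into constants of the expression.

### B. Averaged and Reweighted Least Squares

Dobriban and Sheng [8] computed the efficiency of averaging in correctly specified linear models. Wang, Gittens, and Mahoney [9] bounded the excess loss of averaged sketched fits, and Niu et al. [10] recently gave upper and lower bounds on their bias. The upper bounds in [9], [10] need each local Gram matrix to approximate the pooled one. DSCA is designed to violate this condition.

For a single fit, covariate shift can amplify misspecification by the density ratio [11], and Stewart [12] bounded weighted projections uniformly over the weights for a fixed design. We instead fix the weights and maximize over designs. Our extremal candidates follow the series and parallel constructions of composite media [13], and our upper bound uses leverage-score sampling [14].

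### C. Random Matrix Scaling

Every positive matrix has a unique diagonal scaling with prescribed positive margins of equal total [15]. Scalings of gamma matrices appear in [16], and concentration results for random scalings in [17], [18]. We prove a direct entrywise comparison that remains valid when one dimension is bounded.

## III. Methodology

### A. Allocations and Excess Loss

Fix a nonatomic covariate law and strata $\mathcal X_1,\dots,\mathcal X_S$ of equal probability. Let $K,S\ge2$ and $\mathbb EY^2<\infty$. We write $\operatorname{avg}$ for an arithmetic mean.

An *allocation* is a positive $K\times S$ matrix $w$ whose rows and columns all have mean one. Environment $k$ multiplies the density on $\mathcal X_s$ by $w_{ks}$, and $w_k$ denotes row $k$.

Let $G$ have independent gamma entries with shape $\alpha$ and mean one. The *Dirichlet-Sinkhorn allocation* is the unique allocation of the form $w_{ks}=a_sb_kG_{ks}$. Normalized gamma vectors are Dirichlet, so this is the matrix of [1], with balancing run to convergence and no rounding.

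For a candidate $f(x,\theta)$ with $\theta\in\mathbb R^p$, put
$$\ell_s(\theta)=\mathbb E\big[(Y-f(X,\theta))^2\,1_{\mathcal X_s}(X)\big],\qquad \Lambda=\sum_s\ell_s .$$
Let $\theta(v)$ minimize $\sum_sv_s\ell_s$, and let $\theta^*=\theta(\mathbf 1)$. The excess loss is
$$\Delta=\Lambda\big(\operatorname{avg}_k\theta(w_k)\big)-\Lambda(\theta^*).$$

A candidate is *regular* if the $\ell_s$ are smooth near $\theta^*$, the Hessian $H=\nabla^2\Lambda(\theta^*)$ is positive definite, and $\theta(v)$ is unique and continuous near $v=\mathbf 1$. It is *linear* if $f=f_0+\sum_i\theta_i\phi_i$, with square-integrable $f_0,\phi_i$ and linearly independent $\phi_i$. Linear candidates are regular.

### B. Rewriting the Constants

A *rewriting* is a smooth change of coordinates $c=\Phi(\theta)$ near $\theta^*$ with invertible derivative. The expression $f(x,\Phi^{-1}(c))$ has the same centralized risk and the same number of free constants. Its excess is
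$$\Delta_\Phi=\Lambda\Big(\Phi^{-1}\big(\operatorname{avg}_k\Phi(\theta(w_k))\big)\Big)-\Lambda(\theta^*),$$
which is defined for nearly uniform allocations. A rewriting is *birational* if $\Phi$ and $\Phi^{-1}$ are rational maps, so that it uses only arithmetic operations.

Let $U=\{\eta\in\mathbb R^S:\sum_s\eta_s=0\}$, identified isometrically with $\mathbb R^{S-1}$. For $\eta\in U$ define
$$J(\theta)\eta=\sum_s\eta_s\nabla\ell_s(\theta),\qquad H_\eta=\sum_s\eta_s\nabla^2\ell_s(\theta^*).$$
Write $J=J(\theta^*)$, a $p\times(S-1)$ matrix. For an orthonormal basis $(\zeta_a)$ of $\ker J$, set
$$\mathcal I=\sum_a\big\|H^{-1/2}H_{\zeta_a}H^{-1}J\big\|_F^2. \tag{1}$$
This measures the change in curvature caused by reweightings that leave the optimum in place.

### C. Maximal Pressure

Let $B=\mathbb E(\mathbb E[Y\mid X]-f(X,\theta^*))^2$ be the approximation error. For an allocation $w$ and $p\ge1$, define
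$$\Gamma_p(w)=\sup\frac{B+\Delta}{B}.$$
The supremum runs over all regression functions and all linear candidates with at most $p$ constants and $B>0$.

This factor has a direct meaning for selection. In any finite pool of such candidates, the one with the smallest DSCA risk has approximation error at most $\Gamma_p(w)$ times the best in the pool. No smaller factor works, because a candidate loses to any formula without free constants whose error is just below $B+\Delta$.

## IV. Results

### A. The Part of the Penalty That Survives Rewriting

**Theorem 1 (Irreducible excess).** *Fix $K$, $S$, and a regular candidate, and let $w$ be the Dirichlet-Sinkhorn allocation. For every fixed rewriting $\Phi$, the variable $\alpha^2\Delta_\Phi$ converges in distribution as $\alpha\to\infty$ to a limit $Q_\Phi$, and*
$$\min_\Phi\ \mathbb E\,Q_\Phi=\frac{K-1}{2K^2}\,\mathcal I .$$
*One rewriting attains the minimum for all $K$. If $J\ne0$, every larger value is also attained.*

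When $\mathcal I>0$, the exponent of $\alpha$ in [1] is therefore optimal in every parameterization. The portion of the mean penalty above this floor is determined by how the constants are written. The floor decreases like $1/K$, and it disappears when $\ker J$ is trivial. In that case the cancellation can be made exact.

**Theorem 2 (Threshold at $S-1$ constants).** *Consider a regular candidate.*

*(a) If $\operatorname{rank}J=S-1$, one rewriting has $\Delta_\Phi=0$ for every $K$ and every allocation with entries close enough to one. For a linear candidate this rewriting is birational. In that case, for every $\alpha>0$ and $K\ge2$, the Dirichlet-Sinkhorn allocation almost surely gives unique nondegenerate local optima and $\Delta_\Phi=0$.*

*(b) If $\mathcal I>0$, then for no $K\ge2$ does a rewriting have $\Delta_\Phi=0$ on a neighborhood of the uniform allocation. For a linear candidate, every birational rewriting has $\Delta_\Phi>0$ almost surely, for every $\alpha$ and $K$.*

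*(c) For Lebesgue-almost every choice of the stratum gradients (summing to zero) and Hessians at $\theta^*$, case (a) applies if $p\ge S-1$, and case (b) applies if $1\le p\le S-2$.*

A candidate in case (a) is necessarily misspecified, since correct specification gives $J=0$. Its local optima differ across distinct environments, yet their mean is exactly the pooled optimum.

### B. The Largest Penalty of a Given Allocation

For probability vectors $\mu,\nu$ on the strata, define
$$Z_k(\mu,\nu)=\Big(\sum_s\mu_sw_{ks}\Big)\Big(\sum_s\frac{\nu_s}{w_{ks}}\Big),\qquad
\Theta_p(w)=\max_{\mu,\ |\operatorname{supp}\nu|\le p}\Big(\operatorname{avg}_k\sqrt{Z_k(\mu,\nu)}\Big)^2 .$$
Concentrating $\mu$ and $\nu$ on the same stratum shows that $\Theta_p\ge1$.

**Theorem 3 (Arbitrary allocations).** *For every allocation $w$ and every $p\ge1$,*
$$\frac{\Theta_p(w)}{4(1+\log K)^2}\ \le\ \Gamma_p(w)\ \le\ 21\,\Theta_p(w).$$
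*The order $\log^2K$ in this comparison cannot be reduced. Moreover, $\Gamma_p(w)=\Gamma_K(w)$ for all $p\ge K$.*

### C. The Largest Penalty of DSCA

**Theorem 4 (Scaling law).** *Fix $\alpha>0$ and let $w$ be the Dirichlet-Sinkhorn allocation. Put $n=KS$, $j=\min\{p,K,S\}$, and*
$$\Psi=\begin{cases}1+j^{\,1-1/\alpha}\,n^{1/\alpha}/K^2, & \alpha\ge1,\\[2pt] j^{\,1/\alpha-1}+n^{1/\alpha}/K^2, & \alpha<1.\end{cases}$$
*There is a constant $C=C(\alpha)$ such that, with probability tending to one as $n\to\infty$,*
$$(\log n)^{-C}\,\Psi\ \le\ \Gamma_p(w)\ \le\ (\log n)^{C}\,\Psi\qquad\text{for all }p\ge1 .$$
*Either of $K$ and $S$ may remain bounded.*

Up to logarithms, the law has three consequences.

- At $\alpha=1$, the maximal pressure is $1+S/K$, and one constant suffices to reach it.
- For $\alpha>1$ and unrestricted $p$, it is $1+S^{1/\alpha}/K$. Once $K\ge S^{1/\alpha}$, averaging can reverse the ranking of two linear candidates only if their errors are within a polylogarithmic factor.
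- For $\alpha<1/2$ and fixed $S$, adding partitions increases the maximal pressure, at rate $K^{1/\alpha-2}$.

## V. Conclusions

The population penalty of DSCA cannot in general be read as a measure of misspecification. For regular candidates near homogeneity, its parameterization-independent floor is given by (1), and generically this floor vanishes once the number of constants reaches $S-1$. For linear candidates, the largest relative penalty is determined up to logarithms by the allocation and the number of constants. Both limits give the number of strata a central role.

Two problems remain open. One is whether evolutionary search finds approximate cancellations among short expressions. The other is to identify the logarithmic factors in Theorem 4.

## References

[1] M. Billa, V. Guidetti, and F. Mandreoli, "Coefficient calibration as selection pressure in symbolic regression," arXiv:2610.10931, 2026.

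[2] M. Kommenda, B. Burlacu, G. Kronberger, and M. Affenzeller, "Parameter identification for symbolic regression using nonlinear least squares," *Genet. Program. Evolvable Mach.*, vol. 21, 2020.

[3] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[4] J. D. Rosenblatt and B. Nadler, "On the optimality of averaging in distributed statistical learning," *Inf. Inference*, vol. 5, 2016.

[5] Q. Liu and A. Ihler, "Distributed estimation, information loss and exponential families," in *Proc. NIPS*, 2014.

[6] D. M. Bates and D. G. Watts, "Relative curvature measures of nonlinearity," *J. R. Stat. Soc. B*, vol. 42, 1980.

[7] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto, "Topology of Pareto sets of strongly convex problems," *SIAM J. Optim.*, vol. 30, 2020.

[8] E. Dobriban and Y. Sheng, "Distributed linear regression by averaging," *Ann. Statist.*, vol. 49, 2021.

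[9] S. Wang, A. Gittens, and M. W. Mahoney, "Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging," arXiv:1702.04837, 2017.

[10] C. Niu, S. Garg, M. Dereziński, and Z. Liao, "Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions," arXiv:2605.24955, 2026.

[11] P. Amortila, T. Cao, and A. Krishnamurthy, "Mitigating covariate shift in misspecified regression with applications to reinforcement learning," arXiv:2401.12216, 2024.

[12] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[13] G. W. Milton, *The Theory of Composites*. Cambridge Univ. Press, 2002.

[14] P. Drineas, M. W. Mahoney, and S. Muthukrishnan, "Sampling algorithms for $\ell_2$ regression and applications," in *Proc. SODA*, 2006.

[15] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly*, vol. 74, 1967.

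[16] P. McCullagh, "An asymptotic approximation for the permanent of a doubly stochastic matrix," arXiv:1205.5723, 2012.

[17] B. Landa, "Scaling positive random matrices: Concentration and asymptotic convergence," arXiv:2012.06393, 2020.

[18] D. Duan, H. Lyu, and W. Powell, "Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges," arXiv:2604.23461, 2026.

## Appendix A. Averaging Under Changes of Constants

*The law of the allocation.* Normalize $b_1=1$. The map $(w,a,b)\mapsto G=(w_{ks}/(a_sb_k))$ is a smooth bijection between manifolds of dimension $KS$. It sends null sets to null sets, so the law of $w$ is absolutely continuous on the set of allocations.

At the all-ones point, its derivative is $(\dot w,\dot a,\dot b)\mapsto(\dot w_{ks}-\dot a_s-\dot b_k)$, which is invertible. Hence $G\mapsto w$ is smooth there, and its derivative centers the rows and columns.

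Put $\eta_k=w_k-\mathbf 1\in U$, so that $\sum_k\eta_k=0$. By the central limit theorem and the delta method, $(\sqrt\alpha\,\eta_k)_k$ converges to a doubly centered standard Gaussian matrix. Therefore
$$\alpha\sum_k\eta_k\eta_k^\top\ \Longrightarrow\ \sum_{i=1}^{K-1}z_iz_i^\top, \tag{2}$$
where the $z_i$ are independent standard Gaussian vectors in $U$.

**Proof of Theorem 1.** The optimum $\theta=\theta(\mathbf 1+\eta)$ satisfies
$$\nabla\Lambda(\theta)+J(\theta)\eta=0. \tag{3}$$
By the implicit function theorem it is smooth in $\eta$, with derivative $F=-H^{-1}J$ at zero. Its second derivative $T$ satisfies
$$H\,T[\zeta,\eta]+H_\zeta F\eta+H_\eta F\zeta+\nabla^3\Lambda(\theta^*)[F\zeta,F\eta]=0 .$$

Composing $\Phi$ with an invertible affine map does not change $\Delta_\Phi$. We may thus assume that $\Phi$ fixes $\theta^*$ and has derivative $I$ there. Its second derivative $R$ can be any symmetric bilinear map. The second derivative of $\eta\mapsto\Phi(\theta(\mathbf 1+\eta))$ is
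$$T_\Phi[\zeta,\eta]=T[\zeta,\eta]+R[F\zeta,F\eta].$$

Let $N=\ker J$. For $\zeta\in N$ we have $F\zeta=0$, and hence
$$T_\Phi[\zeta,\eta]=H^{-1}H_\zeta H^{-1}J\eta . \tag{4}$$
So $T_\Phi$ vanishes on $N\times N$, and its values on $N\times N^\perp$ do not depend on $\Phi$. Since $F$ is injective on $N^\perp$, the block on $N^\perp\times N^\perp$ can be any symmetric bilinear map.

The linear terms cancel on averaging. The parameter at which the rewritten candidate is evaluated is therefore
$$\theta^*+\frac1{2K}\sum_kT_\Phi[\eta_k,\eta_k]+O\big(\max_k|\eta_k|^3\big).$$
Write $\|v\|_H^2=v^\top Hv$. Expanding $\Lambda$ at $\theta^*$ and using (2) gives
$$\alpha^2\Delta_\Phi\ \Longrightarrow\ Q_\Phi=\frac1{8K^2}\Big\|\sum_{i=1}^{K-1}T_\Phi[z_i,z_i]\Big\|_H^2 .$$

Take an orthonormal basis $(e_a)$ adapted to $N\oplus N^\perp$. The mean and variance formulas for Gaussian quadratic forms give
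$$8K^2\,\mathbb EQ_\Phi=(K-1)^2\Big\|\sum_aT_\Phi[e_a,e_a]\Big\|_H^2+2(K-1)\sum_{a,b}\big\|T_\Phi[e_a,e_b]\big\|_H^2 .$$
By (4), the two mixed blocks contribute $2\mathcal I$ to the last sum. This proves the lower bound.

Setting the free block to zero removes all remaining terms, for every $K$. If $J\ne0$, the free block is nonempty, and scaling a nonzero choice of it produces every larger value. $\square$

**Proof of Theorem 2.** (a) Append $p-S+1$ fixed columns $W$ to $J(\theta)$ so that $M(\theta)=[J(\theta),W]$ is invertible at $\theta^*$. Define
$$\Phi(\theta)=-M(\theta)^{-1}\nabla\Lambda(\theta).$$
Then $\Phi(\theta^*)=0$, and the derivative $-M(\theta^*)^{-1}H$ is invertible. By (3),
$$\Phi(\theta(\mathbf 1+\eta))=(\eta,0)$$
for all small $\eta$. Since $\sum_k\eta_k=0$, the fitted constants average to $\Phi(\theta^*)$, and $\Delta_\Phi=0$.

For a linear candidate the gradients are affine in $\theta$, so $\Phi$ is rational. The equation $\nabla\Lambda(\theta)+J(\theta)\eta+Wz=0$ gives the rational inverse
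$$\psi(\eta,z)=\theta^*-(H+H_\eta)^{-1}(J\eta+Wz).$$
For any allocation, $H+H_{\eta_k}$ is positive definite and $\psi(\eta_k,0)=\theta(w_k)$. Thus $(\eta_k,0)$ is a global optimum of the rewritten candidate in environment $k$.

Any optimum $c$ satisfies $\psi(c)=\theta(w_k)$, and hence $M(\theta(w_k))\,c=-\nabla\Lambda(\theta(w_k))$. The optimum is therefore unique whenever $M(\theta(w_k))$ is invertible. It is then also nondegenerate, because the derivative of $\psi$ there is $-(H+H_{\eta_k})^{-1}M(\theta(w_k))$.

Finally, $\det M(\theta(w_k))$ is a rational function of $w$ that is nonzero at the uniform allocation. By absolute continuity it is almost surely nonzero.

(b) If $\Delta_\Phi$ vanished near the uniform allocation, then $Q_\Phi=0$, contradicting Theorem 1. For a linear candidate and a birational rewriting, $\Delta_\Phi$ is thus a nonnegative rational function of $w$ that is not identically zero. It is almost surely defined and positive.

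(c) Gradients summing to zero correspond linearly and bijectively to matrices $J$, so $J$ has full rank almost everywhere. This settles the case $p\ge S-1$.

If $p\le S-2$, then $J$ is surjective and $\ker J\ne\{0\}$. In this case $\mathcal I=0$ forces $H_\zeta=0$ for all $\zeta\in\ker J$. For fixed $J$, this is a nontrivial linear condition on the Hessians, and Fubini's theorem completes the proof. $\square$

*Worked examples.* In [1], the candidate $\theta x$ is fitted to $Y=X^2$, with $X$ uniform on $[0,1]$. Using the two halves of the interval as environments raises its loss by about 69%. Taking the halves as strata, we find
$$\theta(1-t,1+t)=\frac38\cdot\frac{16+14t}{8+6t}=\frac78-\frac1{8+6t}.$$
Rewrite the candidate as $7x/8-x/c$. Its fitted constant $c=8+6t$ is affine in the weights, so the penalty vanishes for every allocation. In the limiting case $t=\pm1$ used in [1], the local constants are $2$ and $14$, and the pooled constant is $8$.

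Now take the thirds of the interval as strata. The gradients at $\theta^*=3/4$ are $(1,3,-4)/81$ and the Hessians are $(2,14,38)/81$. The kernel of $J$ is spanned by $(-7,5,2)$, and (1) gives $\mathcal I=242/3^{12}>0$. With one more stratum, no rewriting removes the penalty.

## Appendix B. Maximal Pressure of an Arbitrary Allocation

The upper bound reduces a candidate with $p$ constants to at most $p$ strata. The reduction must not depend on the environment, which is the purpose of the next lemma.

**Lemma 1 (Reduction to $p$ strata).** *Let $\Sigma_1,\dots,\Sigma_S$ be positive semidefinite $p\times p$ matrices with sum $I$, and let $u$ be a unit vector. Let $\hat\nu$ be the empirical distribution of $p$ independent draws from*
$$\pi_s=\tfrac12\,u^\top\Sigma_su+\tfrac1{2p}\operatorname{tr}\Sigma_s .$$
*Then, for every positive vector $v$ and $\Sigma(v)=\sum_sv_s\Sigma_s$,*
$$u^\top\Sigma(v)^{-1}u\le20\Big(\mathbb E\sqrt{\textstyle\sum_s\hat\nu_s/v_s}\Big)^2 .$$

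**Proof.** Let $\lambda>0$ be the smallest eigenvalue of $\Sigma(v)$. For any vectors $x,z$, Cauchy-Schwarz gives
$$(x^\top z)^2\le\Big(\sum_s\frac{x^\top\Sigma_sx}{v_s+\lambda}\Big)\;z^\top(\Sigma(v)+\lambda I)z .$$
Taking $z=(\Sigma(v)+\lambda I)^{-1}x$ shows that $(\Sigma(v)+\lambda I)^{-1}\preceq\sum_s\Sigma_s/(v_s+\lambda)$.

The left side of this matrix inequality dominates $\frac12\Sigma(v)^{-1}$ and has trace at least $1/(2\lambda)$. Hence
$$m:=\sum_s\frac{\pi_s}{v_s+\lambda}\ \ge\ \frac14\,u^\top\Sigma(v)^{-1}u+\frac1{4p\lambda}. \tag{5}$$

The variable $V=\sum_s\hat\nu_s/(v_s+\lambda)$ is an average of $p$ independent variables in $[0,1/\lambda]$, each with mean $m$. By (5),
$$\mathbb EV^2\le m^2+\frac m{p\lambda}\le5m^2 .$$
Hölder's inequality gives $m^3\le(\mathbb E\sqrt V)^2\,\mathbb EV^2$, so $(\mathbb E\sqrt V)^2\ge m/5$. The claim follows from (5) and $V\le\sum_s\hat\nu_s/v_s$. $\square$

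**Proof of Theorem 3.** *Upper bound.* Since $\Theta_p$ is nondecreasing in $p$, it suffices to treat a candidate with exactly $p$ constants. Normalize so that $\theta^*=0$, $B=1$, and the features $\phi=(\phi_i)$ are orthonormal. Let $y=\mathbb E[Y\mid X]-f_0$, and put
$$\mu_s=\mathbb E[y^21_{\mathcal X_s}],\qquad \Sigma_s=\mathbb E[\phi\phi^\top1_{\mathcal X_s}],\qquad A_k=\sum_s\mu_sw_{ks}.$$
The fit $\theta_k=\theta(w_k)$ is an orthogonal projection of $y$ in environment $k$. Thus $\theta_k^\top\Sigma(w_k)\theta_k\le A_k$.

Let $u$ be a unit vector in the direction of $\bar\theta=\operatorname{avg}_k\theta_k$. Since $\Delta=|\bar\theta|^2$, Cauchy-Schwarz and Lemma 1 give
$$\sqrt\Delta\le\operatorname{avg}_k\sqrt{A_k\,u^\top\Sigma(w_k)^{-1}u}\le\sqrt{20}\;\mathbb E\operatorname{avg}_k\sqrt{Z_k(\mu,\hat\nu)}\le\sqrt{20\,\Theta_p}.$$
Therefore $1+\Delta\le21\,\Theta_p$.

*Lower bound.* Let $\mu,\nu$ attain $\Theta_p$, and define $A_k$ as above. Choose unit-norm functions $h_0,\dots,h_S$ with disjoint supports, such that $\mathbb E[h_0^21_{\mathcal X_s}]=\mu_s$ and $h_s$ is supported in $\mathcal X_s$. For $t>0$, take the regression function $h_0$ and the candidate
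$$f=\sum_{s\in\operatorname{supp}\nu}\theta_s\big(\sqrt{t\nu_s}\,h_0-h_s\big).$$
Apart from noise, its risk in environment $k$ is
$$A_k\Big(1-\sum_s\sqrt{t\nu_s}\,\theta_s\Big)^2+\sum_sw_{ks}\theta_s^2 .$$
The minimizer is $\theta_s=A_k\sqrt{t\nu_s}/(w_{ks}(1+tZ_k))$. The choice $\theta=0$ shows that $B\le1$, and $B>0$ because $h_0$ is not in the span of the features. Consequently,
$$\Gamma_p\ge\sum_s\bar\theta_s^2\ge\Big(\sum_s\sqrt{\nu_s}\,\bar\theta_s\Big)^2=\frac1t\Big(\operatorname{avg}_k\frac{tZ_k}{1+tZ_k}\Big)^2 .$$

Order the environments so that $Z_1\ge\dots\ge Z_K$. Taking $t=1/Z_i$ gives $\sqrt{Z_i}\le2K\sqrt{\Gamma_p}/i$. Averaging over $i$ yields $\sqrt{\Theta_p}\le2(1+\log K)\sqrt{\Gamma_p}$.

*Saturation.* Restrict a candidate to the affine space through $\theta^*$ spanned by the $K$ vectors $\theta(w_k)-\theta^*$. This changes none of the fits, so $\Gamma_p=\Gamma_K$ for $p\ge K$.

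*The logarithm is necessary.* Let $S=2$ and let $K$ be even. Use the rows $(t_i,2-t_i)$ and $(2-t_i,t_i)$, where $t_i=(i/K)^2$ and $1\le i\le K/2$. Placing $\mu$ and $\nu$ on different strata gives $\Theta_1\ge\log^2(K/2)$.

For any normalized candidate, rotate the features so that $\Sigma_1=\operatorname{diag}(\sigma_r)$ and $\Sigma_2=I-\Sigma_1$. Put $\beta_r=\mathbb E[\phi_ry1_{\mathcal X_1}]=-\mathbb E[\phi_ry1_{\mathcal X_2}]$. Then
$$\theta_r(v)=\frac{(v_1-v_2)\beta_r}{\sigma_rv_1+(1-\sigma_r)v_2}.$$
Coordinates with $\sigma_r\in\{0,1\}$ have $\beta_r=0$. For the others, Bessel's inequality on each stratum gives $\sum_r\beta_r^2/(\sigma_r(1-\sigma_r))\le1$.

The first family of rows contributes to $|\bar\theta_r|$ at most
$$\int_0^\infty\frac{2|\beta_r|\,dz}{\sigma_rz^2+1-\sigma_r}=\frac{\pi|\beta_r|}{\sqrt{\sigma_r(1-\sigma_r)}},$$
and the same bound holds for the second family by symmetry. Hence $\Gamma_p\le1+4\pi^2$ for all $p$ and $K$. $\square$

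## Appendix C. Maximal Pressure of the Dirichlet-Sinkhorn Allocation

In this appendix, constants depend only on $\alpha$, and $X\lesssim Y$ means $X\le(\log n)^CY$ for large $n$. "With high probability" means with probability tending to one as $n\to\infty$.

Let $D$ be obtained from $G$ by dividing each column by its mean if $K\le S$, and each row by its mean otherwise. The normalized lines are independent and have $\min\{K,S\}$ entries.

**Lemma 2 (Effect of balancing).** *With high probability, $C^{-1}D_{ks}\le w_{ks}\le CD_{ks}$ for all $k,s$.*

**Proof.** By symmetry assume $K\le S$, so that $S\to\infty$. Write $w_{ks}=a_sb_kD_{ks}$ with $\prod_kb_k=1$. Since $1/a_s=\operatorname{avg}_kb_kD_{ks}$ and $\operatorname{avg}_kD_{ks}=1$, it suffices to bound the $b_k$ above and below.

All partial derivatives of the convex function $u\mapsto\sum_s\log\operatorname{avg}_ke^{u_k}D_{ks}$ equal $S/K$ at $u=\log b$. This point therefore minimizes the function on $\sum_ku_k=0$. Comparison with $u=0$ gives $\prod_sa_s\ge1$.

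Apply the arithmetic-geometric mean inequality to $1/b_k=\operatorname{avg}_sa_sD_{ks}$ and to $1/a_s$. This yields
$$\exp\big(\operatorname{avg}_s\log D_{ks}\big)\ \le\ \frac1{b_k}\ \le\ \operatorname{avg}_s\Big(G_{ks}\prod_lG_{ls}^{-1/K}\Big). \tag{6}$$

An average of $S$ independent variables with bounded fourth moments deviates from its mean by more than one with probability $O(S^{-2})$. This allows a union bound over $k\le K\le S$.

The fourth moment of $\log D_{ks}$ is bounded uniformly in $K$, because
$$|\log D_{ks}|\le|\log G_{ks}|+\operatorname{avg}_l\big(|\log G_{ls}|+G_{ls}\big).$$
So the left inequality in (6) gives $\max_kb_k\le C$ with high probability. If $K<8/\alpha$, the lower bound now follows from $\prod_kb_k=1$.

If $K\ge8/\alpha$, Jensen's inequality bounds the fourth moment of each summand on the right of (6):
$$\mathbb E\big[G_{11}^{4-4/K}\big]\big(\mathbb EG_{11}^{-4/K}\big)^{K-1}\le\big(1+\mathbb EG_{11}^4\big)\big(\mathbb EG_{11}^{-\alpha/2}\big)^{8/\alpha}<\infty .$$
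Hence $\max_k1/b_k\le C$ with high probability. $\square$

**Proof of Theorem 4.** We have $\Gamma_p=\Gamma_{\min\{p,K\}}$ and $\Theta_{\min\{p,K\}}=\Theta_j$. By Theorem 3, it suffices to show that $\Theta_j$ agrees, up to logarithms, with
$$\Psi'=1+j^{1/\alpha-1}+\frac{n^{1/\alpha}}{K^2}+\frac{j^{1-1/\alpha}n^{1/\alpha}}{K^2},$$
since $\Psi\le\Psi'\le2\Psi$. Put $L=\log^2n$. We use the fact that $\Pr(G_{11}\le t)$ is within constant factors of $t^\alpha$ for $t\le1$.

*Sizes of the entries.* The following statements hold together with high probability.

First, $\max G_{ks}\le C\log n$, so Lemma 2 gives $w_{ks}\gtrsim G_{ks}$. If $\min\{K,S\}>L$, Chernoff's bound places all normalizing means in $[1/2,2]$, and $w$ is entrywise within constant factors of $G$. Otherwise $D_{ks}\le L$. In both cases $\max w_{ks}\lesssim1$.

Next, let $N(t)$ count the entries of $w$ that are at most $t$, and let $d(t)$ be the largest number of these in one stratum. Then, for all $t>0$,
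$$N(t)\lesssim nt^\alpha,\qquad d(t)\lesssim1+Kt^\alpha . \tag{7}$$
It is enough to prove (7) for $G$, and it is trivial for $t\ge1$. With high probability no entry of $G$ is below $n^{-2/\alpha}$. At each of the $O(\log n)$ dyadic levels in between, Markov's inequality bounds the total count by $Lnt^\alpha$, except with probability $O(1/L)$. Chernoff's bound and a union bound limit every stratum count to $C(Kt^\alpha+\log n)$. Monotonicity covers the remaining values of $t$.

*Upper bound.* Fix $\mu,\nu$ with $|\operatorname{supp}\nu|\le j$. For dyadic $t\le1$, let $R_k(t)$ be the sum of $\nu_s/w_{ks}$ over the strata with $t/2<w_{ks}\le t$. Since $\max w_{ks}\lesssim1$,
$$\sqrt{Z_k}\lesssim1+\sum_t\sqrt{R_k(t)} .$$
By (7), only $O(\log n)$ levels contribute, and each has $x:=t^\alpha\gtrsim1/n$.

We have $\sum_kR_k(t)\le2d(t)/t$, and at most $\min\{K,N(t),j\,d(t)\}$ terms of this sum are nonzero. Cauchy-Schwarz and (7) give
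$$\Big(\operatorname{avg}_k\sqrt{R_k(t)}\Big)^2\lesssim\frac{1+Kx}{K^2x^{1/\alpha}}\,\min\{K,\ nx,\ j(1+Kx)\}. \tag{8}$$

For $x\le1/K$, the right side is at most $4K^{-2}x^{-1/\alpha}\min\{nx,j\}$. This function is a power of $x$ up to $x=j/n$ and decreases afterwards. Its values at $1/n$ and $j/n$ are four times the last two terms of $\Psi'$.

For $1/K\le x\le1$, the right side of (8) is at most $4x^{1-1/\alpha}\min\{1,jx\}$. The maximum occurs at $1/K$, $1/j$, or $1$, where the values are $4jK^{1/\alpha-2}$, $4j^{1/\alpha-1}$, and $4$. The first is at most four times the last term of $\Psi'$, because $j\le S$.

Summing over the levels gives $\Theta_j\lesssim\Psi'$ for all $j$.

*Lower bound.* Suppose that $m$ environments each have an entry at most $q$ within a common set of $r\le j$ strata. Take $\nu$ uniform on this set and $\mu$ uniform on all strata. Then
$$\Theta_j\ge\frac{m^2}{K^2rq}. \tag{9}$$

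We first show that $\min w_{ks}\lesssim n^{-1/\alpha}$ with high probability. If $\min\{K,S\}>L$, this follows from the independence of the $n$ entries of $G$.

Otherwise, take one entry from each of the at least $n/L$ independent lines of $D$. Such an entry is at most $2G_{ks}/\bar G$, where $\bar G$ is the mean of the other entries of $G$ in that line. The Paley-Zygmund inequality gives $\Pr(\bar G\ge1/2)\ge c$, so $\Pr(D_{ks}\le t)\ge c't^\alpha$ for $t\le1$. With high probability, one of these entries is at most $(L^2/n)^{1/\alpha}$, and Lemma 2 applies.

Now (9) with $m=r=1$, together with $\Theta_j\ge1$, supplies the first and third terms of $\Psi'$. If $j\le L$, the other two terms are within logarithmic factors of these.

If $j>L$, then $w$ is within constant factors of $G$, and we apply (9) twice more.

- With high probability, every row of $G$ has an entry at most $(L/j)^{1/\alpha}$ among the first $j$ strata. Taking $m=K$ and $r=j$ supplies the second term.
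- Divide the rows into $j$ groups of size at least $K/(2j)$. With high probability, every group has an entry at most $(Lj/n)^{1/\alpha}$. Taking $m=j$ and $r\le j$ supplies the fourth term.

Each of these two events fails with probability at most $ne^{-cL}$, so they hold for all $j$ simultaneously. $\square$

*Scope and limitations.* The strata are treated as fixed, and sampling, rounding, and optimizer error are not modeled. The cancelling rewritings depend on the population and contain numerical coefficients that are not recalibrated, although they do not depend on $K$, $\alpha$, or the drawn allocation. Theorem 1 holds the rewriting fixed while $\alpha$ grows. Theorems 3 and 4 are restricted to linear candidates, and their extremal candidates and regression functions may depend on the allocation.
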